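# The price of monotonicity in bias reduced distribution function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel estimators of a distribution function $F$ with bias of order $h^r$, $r\ge3$, need not be monotone. We determine when monotonicity can be restored at no cost. We assume that $h\to0$ and that, around the points of estimation, $|F^{(r)}|\le L$ and the density $f$ is bounded away from zero. If $nh\to\infty$, every compactly supported kernel of order $r$ and bounded variation yields a modified estimator that is always a distribution function and has the same leading bias and variance reduction. Among all estimators with worst-case bias at most $Lh^r$, the largest guaranteed variance reduction over the empirical distribution function is $\{\Gamma_r+o(1)\}f(x)h/n$, with $\Gamma_r$ given by a projection problem. Estimators that are distribution functions attain this constant if and only if $nh\to\infty$. For $nh\le1$ they achieve only a fraction $O\{(nh)^{(r-2)/(2r+2)}\}$ of the reduction, and this order is exact when $nh\ge n^{-(r+1)/\{r(r-2)\}}$.

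**Keywords** Bandwidth · Bias · Kernel · Lower bound · Monotonicity

## 1 Introduction

Smoothing the empirical distribution function with bandwidth $h$ lowers its variance by a term of order $h/n$ and introduces a bias of order $h^2$ (Azzalini 1981; Reiss 1981). Several methods reduce this bias. Falk (1983) and Mammitzsch (1984) studied higher order kernels, Janssen et al. (2007) used variable bandwidths, and Berg and Politis (2009) used kernels of infinite order. Kim et al. (2006) combined three skewed estimators. Under $h\to0$ and $nh\to\infty$, their main theorem gives bias $O(h^4)$ and variance $O(n^{-1})$.

Neither their estimator nor a higher order kernel estimator need be a distribution function. Negativity corrections for densities were studied by Hall and Murison (1993) and Glad et al. (2003), and Hall and Minnotte (2002) obtained nonnegative density estimators of high order by data sharpening. For distribution functions, Oryshchenko (2020) suggested the rearrangement of Chernozhukov et al. (2009). Its guarantee concerns integrated error, rather than pointwise bias and variance separately.

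On optimality, Jones (1990) identified the best second order kernel, and Golubev and Levit (1996) developed second order minimax theory for the risk. Low (1995) found the exact bias–variance trade-off for linear functionals in Gaussian models, and Derumigny and Schmidt-Hieber (2023) gave general lower bounds for such trade-offs. To our knowledge, the effect of monotonicity on the trade-off for a distribution function has not been determined.

In this paper we strengthen the theorem of Kim et al. (2006) at points where the density is positive. For $F$ with $r$ continuous derivatives, we construct a distribution function with bias $O(h^r)$ and the full variance reduction of the underlying kernel, under their bandwidth conditions alone. With suitable kernels it attains the best worst-case variance reduction available to any estimator with the same bias bound. For $r\ge3$ we prove that no distribution function estimator can do this unless $nh\to\infty$. We also find the exact order of the loss over a polynomial range of bandwidths below $1/n$.

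Section 2 fixes notation and reviews kernel estimators. Section 3 contains the estimator and the theorems. Section 4 evaluates the fourth order case, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Kernel distribution function estimator

Let $X_1,\dots,X_n$ be independent with distribution function $F$. Fix an integer $r\ge2$, numbers $L>0$ and $0<c_0<1$, and a compact interval $J\subset(0,1)$ of positive length. Put $m=r-1$.

Let $\mathcal F$ consist of all $F$ that have on $[0,1]$ a density $f\ge c_0$ with $|f^{(m)}|\le L$. Such a bound always means that the preceding derivative is Lipschitz with that constant. Nothing is assumed outside $[0,1]$. The uniform distribution $U$ on $[0,1]$ belongs to $\mathcal F$. Since $\int_0^1f\le1$, the functions $f,\dots,f^{(m)}$ are bounded on $[0,1]$ uniformly over $\mathcal F$. Positive constants $c,C$ may change from line to line, but do not depend on $n$, $h$, $F\in\mathcal F$ or $x\in J$.

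Let $H=1_{[0,\infty)}$. A *cumulative kernel of order $r$* is a bounded function $W$ such that $W-H$ has compact support and is orthogonal to polynomials of degree less than $m$. Then $W-H=P^{(m)}$ for a compactly supported $P$. We call $W$ *regular* if it is the primitive of a function of bounded variation. Put

$$b(W)=\|P\|_1,\qquad \psi(W)=\int W(1-W)=2P^{(m-1)}(0)-\|P^{(m)}\|_2^2 .$$

Replacing $W(t)$ by $W(t/a)$ multiplies $b$ by $a^r$ and $\psi$ by $a$.

For $\hat F_W(x)=n^{-1}\sum_iW\{(x-X_i)/h\}$ and small $h$, integration by parts gives

$$E\hat F_W(x)-F(x)=h^r\int P(t)f^{(m)}(x-ht)\,dt. \tag{1}$$

Writing $W=H+P^{(m)}$ in the variance gives

$$\operatorname{Var}\hat F_W(x)=\frac{F(x)\{1-F(x)\}}n-\frac hn f(x)\psi(W)+O\Big(\frac{h^2}n\Big). \tag{2}$$

An *estimator* $T$ is any jointly measurable function of $x$ and the sample. It is *proper* if it is a distribution function in $x$ for every sample. Consider estimators satisfying

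$$|E_FT(x)-F(x)|\le Lh^r\qquad(F\in\mathcal F,\ x\in J). \tag{3}$$

Here $h$ only indexes the permitted bias, and $T$ need not be a kernel estimator. Define the best guaranteed variance reduction by

$$\gamma_n(h)=\sup_T\ \inf_{F\in\mathcal F,\,x\in J}\ \frac{F(x)\{1-F(x)\}-n\operatorname{Var}_FT(x)}{f(x)}, \tag{4}$$

where the supremum is over all $T$ satisfying (3). Let $\gamma_n^+(h)$ be the same supremum over proper $T$. Both are nondecreasing in $h$, and the empirical distribution function shows that $0\le\gamma_n^+\le\gamma_n$.

Finally, let $\mathcal W=\{w:w-H\in L^2(\mathbb R),\ |w^{(m)}|\le1\}$. The set $\mathcal W-H$ is nonempty, closed and convex in $L^2$, so a unique $W_*\in\mathcal W$ is closest to $H$. Put $D_r=\|W_*-H\|_2^2>0$ and

$$\Gamma_r=\min_{u>0}\,(uD_r+2u^{-m})=\frac rm(2m)^{1/r}D_r^{m/r}. \tag{5}$$

## 3 The proposed estimator

Let $W$ be regular of order $r$, scaled so that $W-H$ vanishes outside $[-1,1]$. We first write $\hat F_W$ as an average of estimators acting within blocks, and then repair each block.

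Let $\Pi(x,y)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree less than $m$ on each interval $[j,j+1)$, $j\in\mathbb Z$. Let $\chi$ be smooth and 3-periodic, with mean one and $\chi=0$ on $[-1,1]$. Define

$$Q(x,y)=\int_{-\infty}^x\Pi(z,y)\,dz,\qquad \bar Q(t)=\int_0^1Q(y+t,y)\,dy,$$

$$A(x,y)=Q(x,y)+\chi(x)(W-\bar Q)(x-y).$$

Since $\Pi$ reproduces polynomials of degree less than $m$, the function $\bar Q$ is a regular cumulative kernel of order $r$, equal to $H$ outside $[-1,1]$. Hence $A(x,y)=H(x-y)$ unless $x$ and $y$ lie in the same interval $[3j,3j+3)$. Moreover, for polynomials $p$ of degree less than $m$,

$$\int\{A(x,y)-H(x-y)\}p(y)\,dy=0,\qquad \frac13\int_0^3A(x-v,y-v)\,dv=W(x-y). \tag{6}$$

On $[0,1)^2$ put $k(t,y)=\partial_t\{A(3t,3y)\}$. This function is bounded and integrates to one in each variable. Its total variation in $y$ is at most some $\nu\ge1$, uniformly in $t$.

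For $Y_1,\dots,Y_N\in[0,1)$ with empirical distribution function $G_N$, define

$$V(t)=\frac1N\sum_ik(t,Y_i),\qquad \Omega=\Big\{\|G_N-U\|_\infty\le\frac1{2\nu}\Big\},\qquad R(t;Y)=\{1-V(t)\}1_{\Omega^c}.$$

Since $|V-1|\le\nu\|G_N-U\|_\infty$, we have $V+R\ge1/2$. Adding $R$ thus restores positivity, but it also creates bias. To remove that bias we subtract the low order terms of the Hoeffding (1948) decomposition of $R$ under $U$:

$$M(t)=\sum_{I\subset\{1,\dots,N\},\ |I|<m}\ \int R(t;z)\prod_{i\in I}(\delta_{Y_i}-U)(dz_i)\prod_{i\notin I}U(dz_i).$$

We show in the Appendix that $|M|\le1/2$ for every sample once $N\ge N_0$, where $N_0$ depends only on $W$ and $r$. Both $R$ and $M$ integrate to zero, so $V+R-M$ is then a probability density.

For $v\in[0,3]$, divide the line into blocks $[h(v+3j),h(v+3j+3))$. In a block with $N\ge N_0$ observations, rescale the block to $[0,1)$ and spread the mass $N/n$ with density $V+R-M$. In every other block, leave mass $1/n$ at each observation. Call the resulting distribution function $F_v$. The proposed estimator is

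$$F^*(x)=\frac13\int_0^3F_v(x)\,dv.$$

It uses no knowledge of $L$, $c_0$ or $J$.

**Theorem 1** *Let $W$ be a regular cumulative kernel of order $r\ge2$, scaled as above. Then $F^*$ is proper. There is $h_0>0$ such that, for all $n\ge1$, $h\le h_0$, $F\in\mathcal F$ and $x\in J$,*

$$|EF^*(x)-E\hat F_W(x)|\le Ch^re^{-cnh},\qquad |\operatorname{Var}F^*(x)-\operatorname{Var}\hat F_W(x)|\le C\frac hne^{-cnh}.$$

*In particular, suppose that $F$ has $r$ continuous derivatives near a point $x\in\mathbb R$, that $f(x)>0$, and that $h\to0$ and $nh\to\infty$. Then*

$$EF^*(x)-F(x)=h^rF^{(r)}(x)\int P+o(h^r),$$

$$\operatorname{Var}F^*(x)=\frac{F(x)\{1-F(x)\}}n-\frac hnf(x)\psi(W)+o\Big(\frac hn\Big).$$

The next theorem shows that this construction is optimal for suitable kernels, and that the condition $nh\to\infty$ cannot be weakened.

**Theorem 2** *Consider any sequence of pairs $(n,h)$ with $h\to0$.*

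*(i) For $r\ge2$, $\gamma_n(h)/h\to\Gamma_r$.*

*(ii) For $r\ge3$, $\gamma_n^+(h)/h\to\Gamma_r$ if and only if $nh\to\infty$.*

*(iii) For $r\ge3$ and all sufficiently small $h$,*

$$\gamma_n^+(h)\le Ch\min(1,nh)^{(r-2)/(2r+2)}.$$

*If also $nh\ge n^{-(r+1)/\{r(r-2)\}}$, then*

$$\gamma_n^+(h)\ge ch\min(1,nh)^{(r-2)/(2r+2)}.$$

**Remark 1** Let $K$ be the symmetric kernel of Kim et al. (2006), with primitive $W_0$ and second moment $\mu_2$. Their estimator is $\hat F_W$ for the fourth order cumulative kernel

$$W(t)=\frac{W_0(t)+\lambda\{W_0(t+l)+W_0(t-l)\}+\lambda l\{K(t-l)-K(t+l)\}}{1+2\lambda},$$

where $l^2=(1+2\lambda)\mu_2/(2\lambda)$. By (2), the factor $(2\lambda^2+1)/(2\lambda+1)^2$ in their leading variance term should be $1$. For the Epanechnikov kernel this $W$ is regular. After rescaling, Theorem 1 gives a proper estimator with their bias constant and the corrected variance expansion.

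**Remark 2** The estimator can be made infinitely differentiable. Its expected increment over an interval of length $\delta$ near $x$ is $O(\delta)$. Convolution with a smooth density supported on $[-\delta,\delta]$ therefore changes its mean and variance by $O(\delta)$. Taking $\delta=h^{r+1}/n$ preserves both asymptotic expansions.

**Remark 3** There is no threshold for $r=2$. If $w\in\mathcal W$ and $w(0)=a$, then $\|w-H\|_2^2\ge(|a|^3+|1-a|^3)/3\ge1/12$, with equality for a linear ramp. Hence $\Gamma_2=\sqrt{2/3}$. The uniform kernel on $[-\sqrt6,\sqrt6]$ attains this value and gives a proper estimator, in agreement with Jones (1990).

**Remark 4** Part (i) of Theorem 2 is the benchmark for the other two parts. It is a second order analogue of the result of Low (1995), and its proof uses the hardest one-dimensional subfamily idea of Donoho and Liu (1991). The construction for part (iii) moves observations according to their neighbours, an idea taken from data sharpening (Choi and Hall 1999).

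## 4 The fourth order case

We now take $r=4$, the case of Kim et al. (2006). The kernel $K(t)=(9-15t^2)/8$ on $[-1,1]$ has

$$P(t)=-\frac{z^4(6-6z+z^2)}{192},\qquad z=(1-|t|)_+.$$

Thus $b(W)=1/280$ and $\psi(W)=3/28$. By rescaling and Theorem 2(i), $\Gamma_4\ge(3/28)280^{1/4}$.

For an upper bound put $\tau=2^{-1/3}$. Let $w$ vanish to the left of $-2\tau$, with $w'''=1,-1,1$ on $(-2\tau,-\tau)$, $(-\tau,\tau)$, $(\tau,2\tau)$ respectively, and $w'''=0$ afterwards. Then $w\in\mathcal W$ and $\|w-H\|_2^2=451\tau^7/630$. Together with (5), these calculations give

$$0.438<\Gamma_4<0.483.$$

So when $nh\to\infty$, the proper estimator built from this quadratic kernel asymptotically secures more than 90% of the best variance reduction for its bias bound. For $n^{-13/8}\le h\le n^{-1}$, on the other hand,

$$\gamma_n(h)\sim\Gamma_4h,\qquad \gamma_n^+(h)\asymp h(nh)^{1/5}.$$

## 5 Concluding remarks

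For smooth densities bounded away from zero and $r\ge3$, monotonicity is asymptotically free in the trade-off (4) exactly when the expected number of observations per bandwidth diverges. Thus $nh\to\infty$, which is not needed for the linear expansions (1) and (2), is the precise condition for attaining the optimal trade-off with a distribution function.

Our results require a positive density, which the bias expansion of Kim et al. (2006) does not. We have not determined the order of $\gamma_n^+$ below the range in Theorem 2(iii), or the sharp constant when $nh$ has a finite positive limit.

## Appendix

### Proof of Theorem 1

Put $\delta=1/(2\nu)$. Fix at most $m$ of $Y_1,\dots,Y_N$ arbitrarily, and draw the others independently from a distribution within Kolmogorov distance $\delta/3$ of $U$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\Pr(\|G_j-G\|_\infty>\epsilon)\le2e^{-2j\epsilon^2}$ for a sample of size $j$ from $G$. For $N\ge3m/\delta$ it gives

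$$\Pr(\Omega^c)\le2e^{-cN}. \tag{7}$$

Since $|R|\le C1_{\Omega^c}$, it follows that $|M|\le CN^{m-1}e^{-cN}$ for every sample. Choose $N_0\ge3m/\delta$ so that this bound is at most $1/2$ for $N\ge N_0$. Then $F^*$ is proper.

Fix $v$ and consider the block containing $x$. Let $t$ be the rescaled position of $x$. Given the block count $N$, the rescaled observations are independent with a distribution $G$ whose density satisfies

$$\|g-1\|_\infty\le Ch,\qquad |g^{(m)}|\le Ch^m.$$

Let $e(s)$ be the expectation of $R(z;Y)$, for fixed $z$, under sampling from $U+s(G-U)$. This is a polynomial in $s$. Its Taylor polynomial of degree $m-1$ at zero, evaluated at one, equals $E_GM(z)$. For small $h$ and $N\ge N_0$, (7) gives $|e^{(m)}(s)|\le CN^mh^me^{-cN}$ on $[0,1]$. Hence

$$|E_G\{R(z)-M(z)\}|\le CN^mh^me^{-cN}. \tag{8}$$

Let $F_v^0(x)=n^{-1}\sum_iA(x/h-v,X_i/h-v)$. By (6), its average over $v$ is $\hat F_W(x)$. We have $F_v(x)-F_v^0(x)=NZ/n$, where $Z=0$ if $N=0$ and

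$$Z=\int_0^t(R-M)\quad(N\ge N_0),\qquad Z=G_N(t)-\int_0^tV\quad(1\le N<N_0).$$

In the last case $Z$ is bounded, and its conditional mean is $O(h^m)$ by (6) and Taylor's formula. With (7) and (8), we obtain for every $N$

$$|E(Z\mid N)|\le Ch^me^{-cN},\qquad E(Z^2\mid N)\le Ce^{-cN}.$$

The count $N$ is binomial with success probability of order $h$, so $E(N^je^{-cN})\le Cnh\,e^{-c'nh}$ for $j=1,2$. Averaging over $v$ shows that $\Delta=F^*(x)-\hat F_W(x)$ satisfies

$$|E\Delta|\le Ch^re^{-cnh},\qquad E\Delta^2\le C(h/n)e^{-cnh}.$$

It remains to bound $\operatorname{Cov}\{\hat F_W(x),\Delta\}$. The variable $\Delta$ depends only on the observations in $[x-3h,x+3h]$. Condition on those observations and their indices. The conditional mean of $\hat F_W(x)$ is $n^{-1}\sum_iq(X_i)$, where $q$ is bounded and constant outside that interval. Its variance is therefore $O(h/n)$. The Cauchy–Schwarz inequality bounds the covariance by $C(h/n)e^{-cnh}$, which proves both inequalities.

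The construction is equivariant under translations and under joint rescaling of the data and $h$. The expansions follow from (1) and (2) after mapping a neighbourhood of $x$ onto $[0,1]$. ∎

### Two lemmas

**Lemma 1**

*(a) There are $w_j\in\mathcal W$ with $w_j-H$ compactly supported and $\|w_j-W_*\|_2\to0$.*

*(b) For each $\epsilon>0$ there is a regular $W$ of order $r$ with $b(W)<1$ and $\psi(W)>\Gamma_r-\epsilon$.*

*(c) If $r\ge3$, then $W_*$ is not nondecreasing.*

*Proof* Here and below, $\zeta$ is a smooth function supported in $[-1,1]$, with $0\le\zeta\le1$ and $\zeta=1$ near zero.

(a) The $L^2$ norms of $W_*$ on unit intervals are bounded and $|W_*^{(m)}|\le1$, so $W_*$ and its lower derivatives are bounded. Thus $H+\zeta(\cdot/j)(W_*-H)$ has $m$th derivative bounded by $1+C/j$. Dilating it by $1+C/j$ gives $w_j$.

(b) For $P\in C_c^\infty$ put

$$\ell(P)=P^{(m-1)}(0)=-\int HP^{(m)},\qquad \mathcal J(P)=2\ell(P)-\|P^{(m)}\|_2^2-2\|P\|_1.$$

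We claim that $D'=\sup\mathcal J\ge D_r$, and may assume $D'<\infty$. Optimizing over multiples of $P$ gives $|\ell(P)|\le\|P\|_1+\sqrt{D'}\|P^{(m)}\|_2$. By the Hahn–Banach theorem on $L^1\times L^2$,

$$\ell(P)=\int q_1P+\int q_2P^{(m)},\qquad \|q_1\|_\infty\le1,\quad\|q_2\|_2^2\le D'.$$

Hence $|(H+q_2)^{(m)}|\le1$ in the sense of distributions. So $H+q_2\in\mathcal W$, and the claim follows.

Choose $P$ with $\mathcal J(P)>D_r-\epsilon'>0$, and dilate $H+P^{(m)}$ by $u=\|P\|_1^{-1/r}$. The resulting kernel has $b=1$ and

$$\psi=u\mathcal J(P)+2u^{-m}\ge\min_{z>0}\{z(D_r-\epsilon')+2z^{-m}\}.$$

The right side tends to $\Gamma_r$ as $\epsilon'\to0$. To remove the jump at zero, add $(W_1-H)(\cdot/a)$, where $W_1$ is a smooth cumulative kernel of order $r$. The changes in $b$ and $\psi$ vanish as $a\to0$. A slight contraction then makes $b<1$.

(c) Let $q\in C_c^\infty$ with $|q^{(m)}|\le1$. Then $w(t)=W_*(t/2)+q(t)/2$ lies in $\mathcal W$. The projection inequality $\int(W_*-H)(w-W_*)\ge0$ gives $\int(W_*-H)q\ge-C$. Taking $q(t)=cj^{m-1}t\zeta(t/j)$ yields

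$$j^{m-1}\int t\,(W_*-H)(t)\,\zeta(t/j)\,dt\ge-C.$$

If $W_*$ were nondecreasing, then $t(W_*-H)(t)\le0$, with strict inequality on a set of positive measure. Since $m\ge2$, the left side would tend to $-\infty$. ∎

**Lemma 2** *Let $T$ satisfy (3), let $x\in J$, and suppose $\operatorname{Var}_UT(x)\le1/n$. Let $|\varphi|\le B$ and $|\varphi^{(m)}|\le s^{-m}$ on $[0,1]$. If $\theta=Ls^m$ satisfies $2B\theta\le1-c_0$ and $n\theta^2\le1$, then*

$$\Big|\operatorname{Cov}_U\Big\{T(x),\sum_i\varphi(X_i)\Big\}-\operatorname{Cov}_U\{H(x-X_1),\varphi(X_1)\}\Big|\le\frac{h^r}{s^m}+C_B\sqrt n\,s^m.$$

*Proof* Put $\varphi_0=\varphi-\int_0^1\varphi$ and $v=\int_0^1\varphi_0^2$. The densities $1\pm\theta\varphi_0$ define members of $\mathcal F$. Their likelihood ratios with respect to $U$ are $1\pm\theta\sum_i\varphi_0(X_i)+R_\pm$, where $E_UR_\pm=0$ and

$$E_UR_\pm^2=(1+\theta^2v)^n-1-n\theta^2v\le C_Bn^2\theta^4.$$

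Thus $|E_U\{T(x)R_\pm\}|\le C_B\sqrt n\,\theta^2$. Subtract the two biases, use (3), and divide by $2\theta$. ∎

### Proof of Theorem 2

**Step 1: attainment in (i) and (ii).** Take $W$ from Lemma 1(b). By (1) and (2), $\liminf\gamma_n(h)/h\ge\Gamma_r-\epsilon$. Now apply Theorem 1, rescaling the kernel and bandwidth together so that $\hat F_W$ is unchanged. Since $b(W)<1$, the estimator $F^*$ satisfies (3) when $nh$ is large, and then

$$\gamma_n^+(h)/h\ge\Gamma_r-\epsilon-C_\epsilon(h+e^{-c_\epsilon nh}). \tag{9}$$

With Step 2, this proves (i) and sufficiency in (ii).

**Step 2: the upper bound in (i).** Let $u$ attain (5), put $s=uh$, and take $w\in\mathcal W$ with $w-H$ compactly supported. Fix $x\in J$ and define on $[0,1]$

$$\varphi(y)=w\{(x-y)/s\},\qquad p=\int_0^1\varphi,\qquad f_\theta=1+\theta(\varphi-p),\qquad|\theta|\le Ls^m.$$

For small $h$ these densities define members of $\mathcal F$. If $T$ satisfies (3), its bias at $x$ is a polynomial in $\theta$ bounded by $Lh^r$ on this range. So at some $\theta$ its derivative is at least $-h^r/s^m=-hu^{-m}$. Fix that $\theta$. We may assume that $T(x)$ has finite variance there.

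The score $(\varphi-p)/f_\theta$ equals a constant plus $d_\theta\varphi_\theta$, where

$$\varphi_\theta=\varphi+\frac{\theta\varphi(1-\varphi)}{f_\theta},\qquad d_\theta=\frac1{(1-\theta p)\{1+\theta(1-p)\}}=1+o(1).$$

Put $Z=n^{-1}\sum_i\varphi_\theta(X_i)$ and $I_x=H(x-X_1)$. The bound on the derivative reads

$$n\operatorname{Cov}_\theta\{T(x),Z\}\ge\operatorname{Cov}_\theta\{I_x,\varphi_\theta(X_1)\}-hu^{-m}/d_\theta.$$

Since $\operatorname{Var}T\ge2\operatorname{Cov}(T,Z)-\operatorname{Var}Z$, we get

$$\begin{aligned}\operatorname{Var}_\theta I_x-n\operatorname{Var}_\theta T(x)&\le E_\theta\{I_x-\varphi_\theta(X_1)\}^2+2hu^{-m}/d_\theta\\&=h\{u\|w-H\|_2^2+2u^{-m}+o(1)\},\end{aligned}$$

uniformly in $n$ and $T$. As $f_\theta(x)\to1$, Lemma 1(a) completes the proof of (i).

**Step 3: the upper bound in (iii).** By (i), we may assume $nh\le1$. Let $T$ be proper, satisfy (3), and have a nonnegative infimum in (4). Then $\operatorname{Var}_UT(x)\le1/n$ on $J$. All expectations in this step are under $U$. Put $\beta(x)=ET(x)-x$ and define $q$ by

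$$\sum_iE\{T(x)\mid X_i=y\}=q(x,y)+H(x-y)+(n-1)x+n\beta(x). \tag{10}$$

The left side is nondecreasing in $x$, and $\int_0^1q(x,y)\,dy=0$. For a function $\xi$ write

$$\langle\xi\rangle(x)=\int_0^1\xi(x-y)q(x,y)\,dy,\qquad\|q_x\|^2=\int_0^1q(x,y)^2\,dy.$$

The projection bound $\operatorname{Var}T\ge\sum_i\operatorname{Var}E(T\mid X_i)$ and the Cauchy–Schwarz inequality give

$$x(1-x)-n\operatorname{Var}T(x)\le-2\langle H\rangle(x)-\|q_x\|^2. \tag{11}$$

Set $s=(h^r/n)^{1/(r+1)}$ and $\sigma=(ns^3)^{1/2}$. Then $s\to0$, $ns\le1$, $\sigma\le s$ and $h^r\le s$. The difference of covariances in Lemma 2 is $\int q(x,y)\varphi(y)\,dy$. Since $m\ge2$ and $h^r/s^m=ns^2$, the lemma bounds it by $Cns^2$.

Use the nonnegative test function

$$\xi(t)=\zeta(t/s)\frac{(|t|-\sigma)^2}{4\sigma}=\xi_1(t)-\xi_2(t),\qquad\xi_2(t)=\zeta(t/s)\frac{|t|}2.$$

The jump of $\xi'$ at zero cancels that of $H$. Both $(\sigma/s)(\xi'+H)$ and $(\sigma/s^2)\xi_1$ are smooth, with $j$th derivatives bounded by $Cs^{-j}$ for $0\le j\le m$. Therefore

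$$|\langle\xi'+H\rangle|+|\langle\xi_1\rangle|\le Cns^3/\sigma=C\sigma,\qquad|\langle\xi_2\rangle(x)|\le s^{3/2}\|q_x\|. \tag{12}$$

Let $a$ be a probability density supported inside $J$ that is the square of a smooth function. For each $y$, the function $x\mapsto a(x)\xi(x-y)$ is nonnegative, Lipschitz and compactly supported. Its derivative therefore has a nonpositive integral against the nondecreasing function (10). Integrating this inequality over $y$ gives

$$\int\{a\langle\xi'\rangle+a'\langle\xi\rangle\}\,dx\le\xi(0)+n\int\xi+Cnh^r\int(\xi+|\xi'|)\le C\sigma.$$

Here we used $\int\xi\le Cs^3/\sigma$ and $\int|\xi'|\le Cs^2/\sigma$. With (12), this yields

$$-\int a\langle H\rangle\,dx\le C\sigma+s^{3/2}\int|a'(x)|\,\|q_x\|\,dx.$$

The average of (11) against $a$ is thus at most

$$C\sigma+\int\{2s^{3/2}|a'|\,\|q_x\|-a\|q_x\|^2\}\,dx\le C\sigma+s^3\int_{a>0}\frac{a'^2}a\le C\sigma.$$

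Since $\sigma=h(nh)^{(r-2)/(2r+2)}$, the upper bound follows.

**Step 4: necessity in (ii).** Suppose that $\gamma_n^+(h)/h\to\Gamma_r$ and that $nh\to\kappa<\infty$ along a subsequence. Step 3 excludes $\kappa=0$. Choose proper estimators $T$ satisfying (3) whose infimum in (4) is $\{\Gamma_r+o(1)\}h$.

By Lemma 1(c), there are $\tau>0$, a bounded interval $I$ and $\mu>0$ such that

$$\tau+\mu\int_I\{w(t+\tau)-w(t)\}\,dt<-2 \tag{13}$$

for $w=W_*$. Keep $\tau,I,\mu$ fixed. By Lemma 1(a), for any $\epsilon>0$ we can choose $w\in\mathcal W$ satisfying (13), with $w-H$ compactly supported and $\|w-H\|_2^2\le D_r+\epsilon$.

Let $u$ attain (5), $s=uh$, and $Z(x)=n^{-1}\sum_iw\{(x-X_i)/s\}$. Here $\sqrt n\,s^m=o(h)$. Expanding the variance and applying Lemma 2 gives, uniformly on $J$,

$$n\operatorname{Var}_U\{T(x)-Z(x)\}\le h\{u\|w-H\|_2^2+2u^{-m}-\Gamma_r+o(1)\}\le h\{u\epsilon+o(1)\}. \tag{14}$$

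Fix $x$ in the interior of $J$ and put $\Xi=(T-Z)(x+\tau s)-(T-Z)(x)$. Under $U$ the increment of $Z$ has mean $\tau s$, so $|E_U\Xi|\le2Lh^r$.

Now sample from the density on $[0,1]$ proportional to $1+\mu1_I\{(x-y)/s\}$. By (13), the increment of $Z$ has mean at most $-s$ for small $h$. The increment of $T$ is always nonnegative, so $\Xi$ has mean at least $s$. The likelihood ratio of this sample has second moment at most $\exp(\mu^2ns|I|)$ under $U$. The Cauchy–Schwarz inequality and (14) give

$$(s-2Lh^r)^2\le4\exp(\mu^2ns|I|)\frac hn\{u\epsilon+o(1)\}.$$

In the limit, $u\kappa\le4\epsilon\exp(\mu^2u\kappa|I|)$. This is false for small $\epsilon$, which proves (ii).

**Step 5: the lower bound in (iii).** For $nh$ above a large constant, use (9). For $nh$ between one and that constant, use monotonicity in $h$ and the case $nh=1$. It remains to treat

$$z=(nh)^{r/(r+1)}\le1,\qquad z^{r-2}\ge1/n. \tag{15}$$

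In this range, small $h$ forces large $n$. Put $\rho=\epsilon z$ and $\eta=\alpha\rho^{3/2}$. We fix a small $\alpha>0$ first and a small $\epsilon\le1/4$ afterwards. Until then, constants do not depend on $\epsilon$.

Use blocks of length $1/n$. Keep the empirical measure except in blocks with exactly $N_*=m+6$ observations. In such a block, let $Y_1,\dots,Y_{N_*}\in[0,1)$ be the rescaled observations in the order of their indices. We shall spread $Y_1$ to reduce the variance, move $Y_2$ to cancel the linear part of the resulting bias, and reweight $Y_4$ and $Y_5$ to cancel the quadratic part.

*Construction.* Fix a nonzero smooth function $\vartheta$ supported in $[1/4,3/4]$, with $0\le\vartheta\le1$, and put $d(t)=\eta\vartheta(t)$. Choose $e_0,\dots,e_{m-1}\in C_c^\infty(-1,1)$ with $\int e_j(s)s^k\,ds=\delta_{jk}$ for $j,k<m$. We seek $u(t,s)=\sum_ja_j(t)e_j(s)$ such that, for $0\le k<m$,

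$$\int\Big\{u(t,s)s^k+\frac{u(t,s)^{k+1}}{k+1}\Big\}ds=\begin{cases}0,&k\text{ even},\\-\dfrac{d(t)^{k+1}}{(k+1)\rho^{k+2}},&k\text{ odd}.\end{cases} \tag{16}$$

As a function of $(a_j)$, the left side vanishes at zero and has Jacobian $\operatorname{diag}(2,1,\dots,1)$ there. The right side and its $t$-derivative are $O(\alpha^2)$. The inverse function theorem gives a smooth solution with $|a_j|+|a_j'|\le C\alpha^2$, vanishing where $\vartheta$ does.

Fix $\alpha$ so small that $|u|\le1$ and the maps $t\mapsto t\pm d(t)$ and $t\mapsto t+\rho u\{t,(y-t)/\rho\}$ have positive derivatives. They are then increasing bijections of $[0,1]$. Consequently

$$S_1(t)=\tfrac12\,1\{Y_1\le t+d(t)\}+\tfrac12\,1\{Y_1\le t-d(t)\},$$

$$S_2(t)=1\big\{Y_2\le t+\rho u\big(t,(Y_3-t)/\rho\big)\big\}$$

are distribution functions. Define the following operators, both taken as zero for $t\notin[1/4,3/4]$:

$$\mathcal Lp(t)=\frac12\Big(\int_t^{t+d(t)}p-\int_{t-d(t)}^tp\Big),$$

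$$\mathcal B(p,q)(t)=\rho^2\int_{-1}^1p(t+\rho s)\int_0^{u(t,s)}q(t+\rho y)\,dy\,ds.$$

Equation (16) with $k=0$ gives $\mathcal B(1,1)=0$. Subtracting $p(t)q(t)$ in the integrand proves the first bound below, and differentiation proves the second:

$$|\mathcal B(p,q)|\le C\rho^3\|p\|_{C^1}\|q\|_{C^1},\qquad|\mathcal B(p,q)'|\le C\rho^2\|p\|_{C^1}\|q\|_{C^1}. \tag{17}$$

With the polynomials $\pi_y=\Pi(\cdot,y)-1$ on $[0,1)$, put

$$\omega=-\mathcal B(\pi_{Y_6},\pi_{Y_7})'(Y_4)\sum_{j=0}^{m-1}\prod_{i=1}^j\{-\pi_{Y_{7+i}}(Y_4)\},$$

$$S(t)=S_1(t)+S_2(t)+\sum_{i\ge3}1\{Y_i\le t\}+\omega\big(1\{Y_4\le t\}-1\{Y_5\le t\}\big).$$

For small $\epsilon$ we have $|\omega|\le C\rho^2\le1$. Thus $S$ is the cumulative function of a positive measure of mass $N_*$. Use $S/n$ within the block, and let $T$ be the average of the resulting estimators over all shifts of the blocks. Then $T$ is proper.

*Bias.* Consider the block containing $x\in J$, given that its count is $N_*$. Write the density of the $Y_i$ as $g=1+\varphi$, with distribution function $G$. Put $\bar\varphi=E\pi_{Y_1}$, which is the polynomial projection of $\varphi$. Since $m\ge2$, Taylor's formula gives

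$$\|\varphi\|_{C^1}+\|\bar\varphi\|_{C^1}\le C/n,\qquad\|\varphi^{(m)}\|_\infty+\|\varphi-\bar\varphi\|_{C^1}\le Cn^{-m}.$$

As $\mathcal L1=\mathcal B(1,1)=0$,

$$E(S_1+S_2)-2G=\mathcal Lg+\mathcal B(g,g)=\{\mathcal L\varphi+\mathcal B(\varphi,1)+\mathcal B(1,\varphi)\}+\mathcal B(\varphi,\varphi).$$

Equation (16) says that the linear functional in braces, evaluated at $t$, annihilates $y\mapsto\{(y-t)/\rho\}^k$ for $k<m$. By Taylor's formula at $t$, its value at $\varphi$ is $O\{n^{-m}(\eta^r+\rho^{r+1})\}=O(n^{-m}\rho^{r+1})$.

Next, $g\sum_{j<m}(-\bar\varphi)^j=1+O(n^{-m})$. Independence and (17) give

$$g(y)E(\omega\mid Y_4=y)=-\mathcal B(\bar\varphi,\bar\varphi)'(y)+O(\rho^2n^{-m-2}).$$

The function $\mathcal B(\bar\varphi,\bar\varphi)$ vanishes at $0$ and $1$, and $\omega$ is independent of $Y_5$. So the last term of $S$ has mean $-\mathcal B(\bar\varphi,\bar\varphi)(t)+O(\rho^2n^{-m-2})$. By (17), $\mathcal B(\varphi,\varphi)-\mathcal B(\bar\varphi,\bar\varphi)=O(\rho^3n^{-m-1})$. Adding these terms and using (15),

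$$|ES(t)-N_*G(t)|\le Cn^{-m}\Big(\rho^{r+1}+\frac{\rho^3}n+\frac{\rho^2}{n^2}\Big)\le C\epsilon^2n^{-m}z^{r+1}. \tag{18}$$

Since $z^{r+1}=(nh)^r$, the bias of $T$ is at most $C\epsilon^2h^r$. Hence (3) holds for small $\epsilon$.

*Variance.* We have $ES_1=G+O(\eta^2)$ and

$$E\{S_1(1-S_1)\}=\tfrac14\Pr\{|Y_1-t|\le d(t)\}\ge d(t)/4,$$

because $g\ge1/2$ for large $n$. Also, $S$ is bounded and differs from $S_1+\sum_{i\ge2}1\{Y_i\le t\}$ by a variable with mean absolute value $O(\rho^2)$. Indeed $|\omega|\le C\rho^2$, and moving $Y_2$ matters only if both $Y_2$ and $Y_3$ lie within $\rho$ of $t$. Therefore

$$\operatorname{Var}S(t)\le N_*G(t)\{1-G(t)\}-\eta\vartheta(t)/4+C\rho^2. \tag{19}$$

For a fixed shift, condition on the numbers of observations in the block of $x$ and to its left. By (18), the conditional mean of the estimator differs from that of the empirical distribution function by $O(\rho^2/n^2)$. The variances of these two conditional means thus differ by $O(\rho^2/n^2)$. The conditional variances agree unless the block count is $N_*$. That event has probability bounded away from zero, and on it (19) applies.

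As the shift varies, $t$ is uniform on $[0,1)$. The variance of an average is at most the average variance, so

$$F(x)\{1-F(x)\}-n\operatorname{Var}_FT(x)\ge(c\eta-C\rho^2)/n.$$

Finally, $\rho^2/\eta\le\sqrt\epsilon/\alpha$. For a sufficiently small fixed $\epsilon$, the right side is at least a positive multiple of

$$z^{3/2}/n=h(nh)^{(r-2)/(2r+2)}.$$

Since $f$ is uniformly bounded, this proves (iii). ∎
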